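\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\bi}{\bar{\imath}}

\begin{document}

\title{Strong Unknowability and Finite Self-refutation in Multi-agent Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strong Unknowability and Finite Self-refutation}
\institute{}
\maketitle

\begin{abstract}
In single-agent S5, a formula is unknowable iff it is eventually self-refuting. With two agents this is known to fail, even if knowledge is replaced by common knowledge. We introduce a static notion, strong unknowability, that restores the connection for all formulas of the basic epistemic language. For any finite set of agents and each of K, KD, KT, K4, KD4, S4, K45, KD45, and S5, we show that a formula is strongly unknowable iff it can be truthfully announced only finitely often, whatever else is announced in between. In the serial classes, where announcements are required to preserve seriality, this holds iff all its strengthenings are eventually self-refuting. For formulas with no box in the scope of a diamond, strong unknowability coincides with common unknowability, always informativeness, and eventual self-refutation, which contains the single-agent equivalence. Finally, we give a doubly exponential bound on the number of announcements and an exponential-time decision procedure. In S5 with at least two agents, doubly exponentially many announcements can be needed and the problem is EXPTIME-complete, already at modal depth one.
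\end{abstract}

\section{Introduction}
The Moore sentence $p\land\lnot\Box p$ has a static defect and a dynamic one: it cannot be known, and it becomes false when it is announced. One may then ask, ``do the two defects always come together?'' For one agent in S5 they do. Holliday \& Icard~\cite{holliday2010} prove that $\Box\varphi$ is unsatisfiable iff $\varphi$ is always informative iff $\varphi$ is eventually self-refuting. The main theorem of Yamada~\cite{yamada-sources} adds three equivalent conditions: $\varphi$ is unknowable ($\varphi\land\Box\varphi$ is unsatisfiable), $\varphi$ is a fixed point of the Moore function, and a normal form of $\varphi$ exhibits a conflict between what is believed and what is considered possible. That paper leaves open the dynamic part for other classes of frames and for several agents, where it proposes to replace $\Box$ by common knowledge $C_G$.

The closest later work is also due to Yamada. In multi-agent K45 with arrow-deleting announcements, \cite{yamada-eventual} shows that unsatisfiability of $\varphi\land C_G\varphi$ is equivalent to always informativeness and to \emph{transfinite} eventual self-refutation. It also shows that, with two agents, this condition does not imply self-refutation in finitely many steps, and it obtains by compactness an unspecified uniform bound for each eventually self-refuting formula. Theorem~28 of \cite{yamada-operators} relates the same condition to the extinction of every model under transfinite iteration. These results leave open which static property forces a formula to fail after \emph{finitely} many announcements, and how many are needed.

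Our main result (Theorem~\ref{main}) identifies such a property, for arbitrary formulas, finitely many agents, and nine classes of frames. We weaken ``the agents believe $\varphi$'' to ``$\varphi$ is compatible with each possibility, from a given finite list of existential formulas, that an agent entertains.'' A formula is \emph{strongly unknowable} if some finite iteration of this weak attitude is already inconsistent with it. We prove that these are exactly the formulas that cannot be truthfully announced infinitely often when other announcements may intervene. In the serial classes they are also exactly the formulas all of whose strengthenings are eventually self-refuting. The theorem includes a fixed-point condition, a finite test, and an explicit bound.

Theorem~\ref{fragment} then shows that the multi-agent equivalence proposed in \cite{yamada-sources} is true, with finite iteration, for all formulas with no box in the scope of a diamond. Up to equivalence, this covers every formula of single-agent S5. One box under a diamond suffices for a counterexample, even in single-agent S4. Finally, Theorem~\ref{lower} shows that in S5 with at least two agents the doubly exponential growth of our bound is unavoidable, and that the test is EXPTIME-complete.

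\section{Strongly unknowable formulas in the multi-agent case}
Let $\mathbf{Prop}$ be a countably infinite set of letters and $G$ a nonempty finite set of agents.
\begin{definition}
\emph{Formulas} are given by
\[
\varphi:=p\mid\bot\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\qquad(p\in\mathbf{Prop},\ i\in G).
\]
\emph{Existential formulas} are built from literals, $\top$, and $\bot$ by $\land$, $\lor$, and the $\Diamond_i$. \emph{$\forall\exists$-formulas} are built from existential formulas by $\land$, $\lor$, and the $\Box_i$.
\end{definition}
Thus the $\forall\exists$-formulas are the negation normal forms with no box in the scope of a diamond. Every formula of modal depth at most one is equivalent to a $\forall\exists$-formula.

Throughout, $\K$ is one of the classes K, KD, KT, K4, KD4, S4, K45, KD45, and S5, with the same conditions imposed on every agent. All but K, K4, and K45 are \emph{serial}. Satisfiability and validity refer to $\K$. Models $M=(W,\{R_i\}_{i\in G},V)$ are nonempty, and submodels are induced. We write $M_{|\varphi}$ for the submodel on the states satisfying $\varphi$, and $M_{|^t\varphi}$ for the result of $t$ such restrictions. We use the invariance of truth under bounded morphisms and generated submodels~\cite{blackburn2001}.

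\begin{definition}
For a finite set $\Gamma$ of existential formulas, let
\[
\Box^\Gamma\psi:=\bigwedge_{i\in G}\bigwedge_{\gamma\in\Gamma}\bigl(\Diamond_i\gamma\to\Diamond_i(\gamma\land\psi)\bigr),
\qquad
\varphi^\Gamma_0:=\varphi,\qquad \varphi^\Gamma_{n+1}:=\varphi\land\Box^\Gamma\varphi^\Gamma_n .
\]
A formula $\varphi$ is \emph{strongly unknowable} iff $\varphi^\Gamma_n$ is unsatisfiable for some $\Gamma$ and $n$.
\end{definition}
The operator $\Box^\Gamma$ is monotone, so $\varphi^\Gamma_{n+1}$ implies $\varphi^\Gamma_n$. Also, $\bigwedge_i\Box_i\psi$ implies $\Box^\Gamma\psi$. The negation of $\Box^\Gamma\psi$ says that some agent considers some $\gamma\in\Gamma$ possible while believing that $\gamma$ excludes $\psi$. This is a multi-agent form of the conflict between belief and possibility studied in \cite{holliday2010,yamada-sources}.
\begin{example}
The Moore sentence $p\land\Diamond_1\lnot p$ is strongly unknowable, with $\Gamma=\{\lnot p\}$ and $n=1$. So is the formula $\Box_1p\land\Diamond_2\Diamond_1\lnot p$ from \cite{yamada-sources}, with $\Gamma=\{\Diamond_1\lnot p\}$ and $n=1$.
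\end{example}

We turn to the dynamic notions.
\begin{definition}
Let $L\le\omega$. A \emph{$\varphi$-conversation of length $L$} is a sequence of $\K$-models $M_t$, indexed by the finite $t\le L$ and having a state in common, such that $M_{t+1}$ is a submodel of $(M_t)_{|\varphi}$ for all $t<L$.
\end{definition}
In each round $\varphi$ is announced, and then any further true information may be announced. A sequence of truthful announcements that stays in $\K$ and contains $\varphi$ $L$ times gives a conversation of length $L$. Conversely, a conversation becomes such a sequence once each $M_t$ is marked with a letter not occurring in $\varphi$.
\begin{definition}\label{dynamic}
Let $\varphi$ be a formula.
\begin{itemize}
\item $\varphi$ is \emph{eventually self-refuting} iff no infinite $\varphi$-conversation has the form $(M_{|^t\varphi})_{t<\omega}$.
\item $\varphi$ is \emph{always informative} iff no $\K$-model satisfies $\varphi$ at every state.
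\item $\varphi$ is \emph{always strongly informative} iff for every $\K$-model $M$ and every submodel $A$ of $M_{|\varphi}$, there are $w\in A$ and an existential $\gamma$ such that $M,w\models\gamma$ and $A,w\not\models\gamma$.
\end{itemize}
\end{definition}
\begin{remark}\label{serial}
The first two notions are those of \cite{holliday2010,yamada-sources}, except that in KD, KD4, and KD45 we count only iterations that preserve seriality. The other six classes are closed under submodels, so nothing changes there. Some such convention is needed. In single-agent KD45, $\Box\bot\lor(p\land\Box\lnot p)$ is always informative, yet it stays true forever at a $p$-state whose only successor is a reflexive $\lnot p$-state. Iterations that lose seriality are covered by our results for K, K4, and K45.
\end{remark}

\subsection{Retracts and pairs of types}
\begin{definition}
A \emph{retraction} of $M$ is a map $r\colon W\to W$ such that $r\circ r=r$, $wR_iv$ implies $r(w)R_ir(v)$, and $w$ and $r(w)$ satisfy the same letters. The submodel on the image of $r$ is a \emph{retract} of $M$. It is a \emph{$\varphi$-retract} iff $M,w\models\varphi$ for all its states $w$.
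\end{definition}
A retract of a $\K$-model is a $\K$-model: seriality is preserved by $r$, and the other frame conditions pass to submodels. The next lemma is the modal form of standard preservation facts (see \cite{andreka1998,hodges1993}).
\begin{lemma}\label{preservation}
Let $A$ be a submodel of a $\K$-model $M$, let $w\in A$, and let $\gamma$ be existential.
\begin{enumerate}
\item If $A,w\models\gamma$, then $M,w\models\gamma$.
\item If $A$ is a retract and $M,w\models\gamma$, then $A,w\models\gamma$.
\item If $A$ is a $\varphi$-retract and $\varphi$ is equivalent in $\K$ to a $\forall\exists$-formula, then $\varphi$ is true at every state of $A$, evaluated in $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (1) is an induction on $\gamma$. For (2), induction on $\gamma$ shows that $M,v\models\gamma$ implies $A,r(v)\models\gamma$ for all $v\in M$, and we have $r(w)=w$. For (3), we show that $M,w\models\psi$ implies $A,w\models\psi$ for all $w\in A$ and all $\forall\exists$-formulas $\psi$. The base case is (2), the Boolean steps are immediate, and the step for $\Box_i$ holds because successors in $A$ are successors in $M$. Since $A$ is a $\K$-model, the conclusion transfers to $\varphi$.\qed
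\end{proof}

We now give a finite test for the existence of a $\varphi$-retract. It applies type elimination in the style of Pratt~\cite{pratt1979} to pairs of types. Fix $\varphi$, let $\Sigma$ be its set of subformulas, and put $N:=2^{|\Sigma|}\ge 2$.

A \emph{type} is a set $\sigma\subseteq\Sigma$ that omits $\bot$ and respects $\lnot$ and $\land$ on $\Sigma$. In KT, S4, and S5 we also require that $\Box_i\psi\in\sigma$ implies $\psi\in\sigma$. Write $\sigma\to_i\sigma'$ iff the following hold for all $\Box_i\psi\in\Sigma$:
\begin{itemize}
\item if $\Box_i\psi\in\sigma$, then $\psi\in\sigma'$;
\item in the transitive classes, if $\Box_i\psi\in\sigma$, then $\Box_i\psi\in\sigma'$;
\item in K45, KD45, and S5, if $\Box_i\psi\in\sigma'$, then $\Box_i\psi\in\sigma$.
\end{itemize}
These are the usual filtration relations. They are reflexive, transitive, or Euclidean whenever $\K$ requires it. A \emph{demand} of $\sigma$ is a pair $(i,\psi)$ with $\Box_i\psi\in\Sigma\setminus\sigma$. In the serial classes, every $(i,\bot)$ also counts as a demand.

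For a $\K$-model $M$, the set $\tp(M,w):=\{\psi\in\Sigma\colon M,w\models\psi\}$ is a type, and $wR_iv$ implies $\tp(M,w)\to_i\tp(M,v)$. For each demand $(i,\psi)$ of $\tp(M,w)$, there is an $i$-successor $v$ of $w$ with $\psi\notin\tp(M,v)$.

\begin{definition}\label{pairs}
Let $P_0$ be the set of pairs of types $(\sigma,\tau)$ such that $\varphi\in\tau$ and $\sigma,\tau$ contain the same letters. Let $P_{k+1}$ be the set of $(\sigma,\tau)\in P_0$ such that
\begin{enumerate}
\item[(a)] $(\tau,\tau)\in P_k$, and
\item[(b)] for each demand $(i,\psi)$ of $\sigma$, there is $(\sigma',\tau')\in P_k$ with $\sigma\to_i\sigma'$, $\tau\to_i\tau'$, and $\psi\notin\sigma'$.
\end{enumerate}
Put $P_\infty:=P_{N^2}$.
\end{definition}
The step from $P_k$ to $P_{k+1}$ is monotone, so the sets $P_k$ decrease. Since $|P_0|\le N^2$, we have $P_k=P_\infty$ for all $k\ge N^2$.

\begin{lemma}\label{pairs-retract}
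If $P_\infty\neq\varnothing$, then some $\K$-model with at most $N^2$ states has a $\varphi$-retract.
\end{lemma}
\begin{proof}
Define a model $B$ on $P_\infty$. Let $(\sigma,\tau)R_i(\sigma',\tau')$ iff $\sigma\to_i\sigma'$ and $\tau\to_i\tau'$, and make $p$ true at $(\sigma,\tau)$ iff $p\in\sigma$. Reflexivity, transitivity, and Euclideanness are inherited from $\to_i$. Seriality, where required, follows from (b) for the demands $(i,\bot)$. So $B$ is a $\K$-model.

By induction on $\psi\in\Sigma$, we have $B,(\sigma,\tau)\models\psi$ iff $\psi\in\sigma$. In the step for $\Box_i$, one direction follows from the definition of $\to_i$ and the other from (b). By (a), the map $r(\sigma,\tau):=(\tau,\tau)$ sends $B$ into $B$. It is a retraction, and $\varphi$ is true on its image because $\varphi\in\tau$.\qed
\end{proof}

\begin{lemma}\label{pairs-static}
If $P_\infty=\varnothing$, then $\varphi$ is strongly unknowable.
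\end{lemma}
\begin{proof}
In this proof, existential formulas use only the letters of $\varphi$. Up to equivalence in K, there are finitely many of modal depth at most $N^2$. Let $\Gamma$ be a set of representatives. Fix a $\K$-model $M$, and write $v\preceq_k w$ iff every existential formula of depth at most $k$ that is true at $v$ is true at $w$. We claim that for $k\le N^2$,
\[
v\preceq_k w\ \text{ and }\ M,w\models\varphi^\Gamma_k\quad\Longrightarrow\quad(\tp(M,v),\tp(M,w))\in P_k .
\]
For $k=0$, the two states agree on the letters of $\varphi$ and $w$ satisfies $\varphi$, as required.

Now let $v\preceq_{k+1}w$ and $M,w\models\varphi^\Gamma_{k+1}$. The pair is in $P_0$ as before. Condition (a) follows from the induction hypothesis applied to $w\preceq_kw$. For (b), let $(i,\psi)$ be a demand of $\tp(M,v)$, and choose an $i$-successor $v'$ of $v$ with $\psi\notin\tp(M,v')$. Let $\gamma\in\Gamma$ be equivalent to the conjunction of the existential formulas of depth at most $k$ true at $v'$. Then $\Diamond_i\gamma$ is true at $v$, and hence at $w$. Since $w$ satisfies $\Box^\Gamma\varphi^\Gamma_k$, it has an $i$-successor $w'$ satisfying $\gamma\land\varphi^\Gamma_k$. Thus $v'\preceq_kw'$, and the induction hypothesis gives $(\tp(M,v'),\tp(M,w'))\in P_k$. This pair verifies (b).

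Taking $v=w$ and $k=N^2$ shows that $\varphi^\Gamma_{N^2}$ is unsatisfiable when $P_\infty=\varnothing$.\qed
\end{proof}

\subsection{Long conversations}
The same pairs have a dynamic reading: $\sigma$ is the present type of a state, and $\tau$ is a type that the state has had many times before.
\begin{lemma}\label{counting}
If there is a $\varphi$-conversation of finite length $L\ge N^{N^2+1}$, then $P_\infty\neq\varnothing$.
\end{lemma}
\begin{proof}
Let $(M_t)_{t\le L}$ be the conversation, and write $\tp_t(w)$ for $\tp(M_t,w)$. We prove the following by induction on $k$:
\begin{quote}
if $w\in M_t$ and $\tp_s(w)=\tau$ for at least $N^k$ indices $s<t$, then $(\tp_t(w),\tau)\in P_k$.
\end{quote}
For $k=0$, take such an $s$. Since $w\in M_{s+1}$, we have $\varphi\in\tau$. The letters true at $w$ never change, so the pair is in $P_0$.

For the step, let $S$ be a set of at least $N^{k+1}$ such indices. The pair is in $P_0$ as before. At least $N^{k+1}-1\ge N^k$ members of $S$ precede $\max S$, so the induction hypothesis at time $\max S$ gives $(\tau,\tau)\in P_k$. This is (a). For (b), let $(i,\psi)$ be a demand of $\tp_t(w)$, and choose an $i$-successor $v$ of $w$ in $M_t$ with $\psi\notin\tp_t(v)$. Then $v$ is an $i$-successor of $w$ in $M_s$ for every $s\in S$. There are at most $N$ types, so some type $\tau'$ equals $\tp_s(v)$ for at least $N^k$ indices $s\in S$. We have $\tp_t(w)\to_i\tp_t(v)$ and $\tau\to_i\tau'$, and $(\tp_t(v),\tau')\in P_k$ by the induction hypothesis. This proves (b).

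Finally, any $w\in M_L$ has the same type at $N^{N^2}$ or more indices $s<L$. Hence $P_{N^2}\neq\varnothing$.\qed
\end{proof}

For the converse, we turn a retraction into an embedding of a model into itself.
\begin{lemma}\label{shift}
If some $\K$-model has a $\varphi$-retract, then there is an infinite $\varphi$-conversation.
\end{lemma}
\begin{proof}
Let $r$ be a retraction of $B$ onto a $\varphi$-retract. We first choose a serial $\K$-frame $F$ that contains the frame of $B$ as an induced subframe. If $\K$ is serial, take the frame of $B$. Otherwise add one state $*$. In K and K4, let $xR_i*$ for all $x$ and $i$. In K45, let $xR_i*$ iff $x=*$ or $x$ has no $i$-successor in $B$. The last frame is transitive and Euclidean, because in a K45 frame a state with an $i$-predecessor has an $i$-successor.

Let $U$ consist of all sequences $x=(x_0,x_1,\ldots)$ with $x_0\in B$ and $x_j\in F$ for $j\ge1$. Define the relations coordinatewise, and let $x$ satisfy the same letters as $x_0$. All our frame conditions are preserved by products, so $U$ is a $\K$-model. Since $F$ is serial, $x\mapsto x_0$ is a bounded morphism from $U$ to $B$. Define
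\[
e(x_0,x_1,\ldots):=(r(x_0),x_0,x_1,\ldots).
\]
This map is injective and preserves the valuation. Since $r$ preserves $R_i$, we have $xR_iy$ iff $e(x)R_ie(y)$. So $e$ is an isomorphism from $U$ onto a submodel $e(U)$. Moreover, $e(U)$ is contained in $U_{|\varphi}$, because $B,r(x_0)\models\varphi$.

Put $U_t:=e^t(U)$. The isomorphism $e^t\colon U\to U_t$ maps $e(U)$ onto $U_{t+1}$. Therefore $U_t$ is a $\K$-model and $U_{t+1}$ is a submodel of $(U_t)_{|\varphi}$. If $w$ is in the image of $r$, then $(w,w,\ldots)$ is fixed by $e$ and lies in every $U_t$.\qed
\end{proof}

Next we show that, in the serial classes, one fixed formula can supply all the additional information in a conversation. Call the case of a single agent in K45, KD45, or S5 \emph{exceptional}. Fix agents $a,b$, distinct if $|G|\ge2$, and a letter $q$ not occurring in $\varphi$. Put
\[
\mu:=(q\land\Diamond_a\lnot q)\lor(\lnot q\land\Diamond_bq).
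\]
This disjunction of two Moore sentences is the formula $D$ of \cite[Lemma~7]{yamada-eventual}, where it is used to peel a tree one rank at a time. A \emph{witness} of a $q$-state is an $a$-successor satisfying $\lnot q$. A \emph{witness} of a $\lnot q$-state is a $b$-successor satisfying $q$. So $\mu$ is true exactly at the states that have a witness.

\begin{lemma}\label{clock}
Outside the exceptional case, there are a reflexive $\K$-model $Z$ and a map $h$ from $Z$ onto the ordinals $\le\omega$ such that, for all $z\in Z$:
\begin{enumerate}
\item for each $i\in G$ and each finite $t\le h(z)$, some $i$-successor $z'$ of $z$ has $h(z')=t$;
\item the values of $h$ on the witnesses of $z$ are exactly the natural numbers $t<h(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $a\neq b$, let $Z$ consist of the pairs $(m,n)$ of distinct ordinals $\le\omega+1$. Agent $a$ relates pairs with the same first coordinate, agent $b$ relates pairs with the same second coordinate, and any other agent relates all pairs. This is an S5 frame, of the kind used in puzzles where each player knows only her own number. Make $q$ true iff $m<n$, and put $h(m,n):=\min(m,n)$. For (1), take $z$ itself if $t=h(z)$, and otherwise $(m,t)$ or $(t,n)$. For (2), the witnesses of $(m,n)$ are the pairs $(m,t)$ with $t<m$ when $m<n$, and the pairs $(t,n)$ with $t<n$ when $n<m$.

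If $a=b$, let $Z$ consist of the pairs $(m,\varepsilon)$ with $m\le\omega$ and $\varepsilon\in\{0,1\}$. Each state sees itself and all states with a smaller first coordinate. This is an S4 frame. Make $q$ true iff $\varepsilon=1$, and put $h(m,\varepsilon):=m$. Both properties are immediate.\qed
\end{proof}

\begin{lemma}\label{simulation}
Suppose that $\K$ is serial and that we are not in the exceptional case. If there is a $\varphi$-conversation of length $L\le\omega$, then there is a $(\varphi\land\mu)$-conversation $(X_t)$ of length $L$ with $X_{t+1}=(X_t)_{|\varphi\land\mu}$ for all $t<L$.
\end{lemma}
\begin{proof}
Let $(M_t)$ be the given conversation, and put $d(w):=\sup\{t\colon w\in M_t\}$. For finite $t\le L$, let
\[
X_t:=\{(w,z)\in M_0\times Z\colon t\le h(z)\le d(w)\}.
\]
Relations are coordinatewise. The letter $q$ is read from $z$, and all other letters from $w$. Any $(w,z)$ with $d(w)=h(z)=L$ belongs to all the $X_t$.

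The projection $(w,z)\mapsto w$ maps $X_t$ into $M_t$, and it is a bounded morphism for the letters other than $q$. Indeed, let $(w,z)\in X_t$ and let $wR_iv$ in $M_t$. Lemma~\ref{clock}(1) gives an $i$-successor $z'$ of $z$ with $h(z')=t$, and then $(v,z')$ is an $i$-successor of $(w,z)$ in $X_t$. In particular $X_t$ is serial. The other frame conditions pass to submodels of products, so $X_t$ is a $\K$-model.

Now let $t<L$ and $(w,z)\in X_t$. If $h(z)=t$, every witness $z'$ of $z$ has $h(z')<t$, so $\mu$ is false at $(w,z)$ in $X_t$. Suppose that $h(z)>t$. Then $z$ has a witness $z'$ with $h(z')=t$, reached by some agent $i\in\{a,b\}$. By seriality, $w$ has an $i$-successor $v$ in $M_t$, and $(v,z')$ is a witness of $(w,z)$ in $X_t$. So $\mu$ is true at $(w,z)$. Also $d(w)>t$, so $M_t,w\models\varphi$, and hence $X_t,(w,z)\models\varphi$. Thus $\varphi\land\mu$ is true in $X_t$ exactly on $X_{t+1}$.\qed
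\end{proof}

\subsection{Strong unknowability and self-refutation}
We can now state the main result.
\begin{theorem}[Strong unknowability in the multi-agent case]\label{main}
Let $G$ be finite, and let $\K$ be one of K, KD, KT, K4, KD4, S4, K45, KD45, and S5. Let $\varphi$ be a formula with set of subformulas $\Sigma$, and put $N=2^{|\Sigma|}$. The following are equivalent:
\begin{enumerate}
\item $\varphi$ is strongly unknowable.
\item $\varphi\leftrightarrow(\varphi\land\lnot\Box^\Gamma\varphi^\Gamma_n)$ is valid for some $n$ and some finite set $\Gamma$ of existential formulas.
\item No $\K$-model has a $\varphi$-retract.
\item $P_\infty=\varnothing$.
\item $\varphi$ is always strongly informative.
\item There is no infinite $\varphi$-conversation.
\item Every $\varphi$-conversation has length less than $N^{N^2+1}$.
\end{enumerate}
If $\K$ is serial, they are also equivalent to:
\begin{enumerate}
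\item[8.] $\varphi\land\chi$ is eventually self-refuting for every formula $\chi$.
\end{enumerate}
In (8), it suffices to test $\chi=\top$ in the exceptional case and $\chi=\mu$ otherwise.
\end{theorem}
\begin{proof}
The formula in (2) is valid iff $\varphi^\Gamma_{n+1}$ is unsatisfiable. Since $\varphi^\Gamma_{n+1}$ implies $\varphi^\Gamma_n$, this gives $(1)\Leftrightarrow(2)$.

For $(1)\Rightarrow(5)$, suppose that (5) fails for $M$ and $A$, and fix any $\Gamma$. We show by induction on $n$ that $M,w\models\varphi^\Gamma_n$ for all $w\in A$. For $n=0$, this holds because $A$ is a submodel of $M_{|\varphi}$. For the step, let $w\in A$, $\gamma\in\Gamma$, and $M,w\models\Diamond_i\gamma$. This formula is existential, so $A,w\models\Diamond_i\gamma$. Hence $w$ has an $i$-successor $v\in A$ with $A,v\models\gamma$. By Lemma~\ref{preservation}(1) and the induction hypothesis, $M,v\models\gamma\land\varphi^\Gamma_n$. So $M,w\models\varphi^\Gamma_{n+1}$. Thus (1) fails.

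The implication $(5)\Rightarrow(3)$ follows from Lemma~\ref{preservation}(2), $(3)\Rightarrow(4)$ is Lemma~\ref{pairs-retract}, and $(4)\Rightarrow(1)$ is Lemma~\ref{pairs-static}. Next, $(4)\Rightarrow(7)$ follows from Lemma~\ref{counting}, since an initial segment of a conversation is a conversation. The implication $(7)\Rightarrow(6)$ is trivial, and $(6)\Rightarrow(3)$ is Lemma~\ref{shift}.

Every $(\varphi\land\chi)$-conversation is a $\varphi$-conversation, so $(6)\Rightarrow(8)$. Conversely, let $\K$ be serial and suppose that (1)--(7) fail. Outside the exceptional case, Lemma~\ref{simulation} with $L=\omega$ shows that $\varphi\land\mu$ is not eventually self-refuting. In the exceptional case, $\varphi$ is equivalent to a formula of modal depth at most one, by the normal form theorem for single-agent K45 (see \cite{holliday2010}). By Lemma~\ref{preservation}(3), a $\varphi$-retract then satisfies $\varphi$ everywhere. Announcing $\varphi$ leaves this model unchanged, so $\varphi\land\top$ is not eventually self-refuting.\qed
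\end{proof}

\section{Unknowability and self-refutation of $\forall\exists$-formulas}
We now return to the notions of \cite{yamada-sources}. Let $C_G\varphi$ be true at $w$ iff $\varphi$ is true at every state reachable from $w$ by a nonempty path. Following \cite{yamada-operators}, call $\varphi$ \emph{commonly unknowable} iff $\varphi\land C_G\varphi$ is unsatisfiable, and \emph{commonly unbelievable} iff $C_G\varphi$ is unsatisfiable. The operator $C_G$ is not allowed inside $\varphi$.

\begin{theorem}[Unknowability and self-refutation of $\forall\exists$-formulas]\label{fragment}
Let $G$, $\K$, $\varphi$, and $N$ be as in Theorem~\ref{main}, and suppose that $\varphi$ is equivalent in $\K$ to a $\forall\exists$-formula. The following are equivalent:
\begin{enumerate}
\item $\varphi$ is commonly unknowable.
\item $\varphi\leftrightarrow(\varphi\land\lnot C_G\varphi)$ is valid.
\item $\varphi$ is always informative.
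\item $\varphi$ is eventually self-refuting.
\item $\varphi$ is strongly unknowable.
\end{enumerate}
If they hold, no state survives $N^{N^2+1}$ announcements of $\varphi$ that stay in $\K$. If $\K$ is serial, they are also equivalent to common unbelievability.
\end{theorem}
\begin{proof}
The equivalence of (1)--(3) holds for all formulas and is known~\cite{yamada-eventual,yamada-operators}. Namely, $(1)\Leftrightarrow(2)$ is propositional, and $\varphi\land C_G\varphi$ is true at $w$ iff $\varphi$ is true throughout the submodel generated by $w$. In a serial model, if $C_G\varphi$ is true at a state, then $\varphi\land C_G\varphi$ is true at its successors. This gives the last assertion.

The implication $(5)\Rightarrow(4)$ and the bound follow from conditions (6) and (7) of Theorem~\ref{main}. For $(4)\Rightarrow(3)$, note that a model satisfying $\varphi$ everywhere is unchanged by announcing $\varphi$. Finally, if (5) fails, Theorem~\ref{main} gives a $\varphi$-retract. It satisfies $\varphi$ everywhere by Lemma~\ref{preservation}(3), so (3) fails.\qed
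\end{proof}

\begin{remark}
In single-agent S5, the hypothesis holds for every formula and $C_G$ is $\Box$. So Theorem~\ref{fragment} contains the equivalence of unbelievability, unknowability, the Moore fixed-point condition, always informativeness, and eventual self-refutation in \cite{yamada-sources}. The condition $P_\infty=\varnothing$ takes the place of the normal form test given there. The same applies to single-agent KD45, under the convention of Remark~\ref{serial}.
\end{remark}

The hypothesis on $\varphi$ was used only for $(3)\Rightarrow(5)$. So for arbitrary formulas,
\[
\text{strongly unknowable}\Rightarrow\text{eventually self-refuting}\Rightarrow\text{commonly unknowable}.
\]
The next two examples show that both implications are strict in two-agent S5.

\begin{example}
Outside the exceptional case, let $\nu:=\mu\land\lnot\Box_a\mu$. This is a variant of the two-agent counterexample in \cite[Lemma~7]{yamada-eventual}. It has modal depth two, and its negation normal form has no diamond in the scope of a box. The formula $\nu\land\Box_a\nu$ implies both $\Box_a\mu$ and its negation, so $\nu$ is commonly unknowable.

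Let $Z_t$ be the submodel of $Z$ on the states with $h\ge t$. By Lemma~\ref{clock}(2), $\mu$ is true in $Z_t$ exactly on $Z_{t+1}$. By Lemma~\ref{clock}(1), $\lnot\Box_a\mu$ is then true throughout $Z_t$. Hence $(Z_t)_{|\nu}=Z_{t+1}$, and a state with $h=\omega$ survives forever. So $\nu$ is not eventually self-refuting. In particular, unknowability does not imply eventual self-refutation in single-agent KD4 or S4, which was left open in \cite{yamada-sources}.
\end{example}

\begin{example}
In two-agent S5, let $\xi:=\Diamond_2\lnot p\land\Box_2\Diamond_1\Box_2p$. Its truth value is constant on each $R_2$-class. So $M_{|\xi}$ consists of whole $R_2$-classes, each containing a $\lnot p$-state. Then $\Box_2p$, and with it $\xi$, is false throughout $M_{|\xi}$. Thus $\xi$ refutes itself in one step.

Now take states $x,y,z$, with $p$ true at $x$ and $z$ only. Let $R_1$ be universal, and let $R_2$ have the classes $\{x,y\}$ and $\{z\}$. Then $\xi$ is true at $x$ and $y$, and sending $z$ to $x$ is a retraction onto $\{x,y\}$. So $\xi$ is not strongly unknowable. By Theorem~\ref{main}, it can be truthfully announced infinitely often, provided that suitable other announcements come in between.
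\end{example}

\section{How long can an unknowable formula survive?}
In single-agent S5, an unknowable formula with $m$ letters survives at most $2^m$ announcements, since each one removes a valuation from the current equivalence class. The bound in Theorems~\ref{main} and~\ref{fragment} is instead $2^{2^{O(|\varphi|)}}$, where $|\varphi|$ is the length of $\varphi$ with each letter counted as one symbol. We show that a second agent really does cost a second exponential.

\begin{theorem}[Survival time and complexity in multi-agent S5]\label{lower}
Let $\K$ be S5, and let $G$ be a fixed finite set with $|G|\ge2$.
\begin{enumerate}
\item For each $n\ge1$, there is a commonly unknowable formula of modal depth one and length $O(n)$ such that some state of some model survives $2^{2^n-1}-1$ successive announcements of it.
\item Strong unknowability of arbitrary formulas and eventual self-refutation of $\forall\exists$-formulas are EXPTIME-complete. Both are EXPTIME-hard at modal depth one, and the upper bounds hold in all nine classes.
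\end{enumerate}
\end{theorem}
\begin{proof}
We use two agents $1,2$ and write $\bi:=3-i$. In the models constructed below, any other agent has the identity relation.

(1) Take a letter $s$, and put $s_1:=s$ and $s_2:=\lnot s$. Take three mutually exclusive and exhaustive propositional formulas $e_0,e_1,e_2$ in two further letters, and say that a state satisfying $e_c$ has \emph{index} $c$. Further letters $u_j,v_j$ $(j<n)$ encode two numbers $u(x),v(x)<2^n$ at each state $x$. The propositional formula $\lambda_n$ defined by
\[
\lambda_0:=\bot,\qquad\lambda_{j+1}:=(\lnot v_j\land u_j)\lor((v_j\to u_j)\land\lambda_j)
\]
expresses $v(x)<u(x)$. For a state satisfying $s_i$, its \emph{siblings} are the $s_i$-states in its $R_i$-class, and its \emph{children} are the $s_{\bi}$-states in its $R_{\bi}$-class. Put
\begin{align*}
\mathit{first}_i&:=(\lnot e_0\to\Box_i(s_i\to\lnot e_0))\land(e_2\to\Box_i(s_i\to\lnot e_1)),\\
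\mathit{copy}_i&:=\bigwedge_{j<n}\bigl[(v_j\to\Box_{\bi}(s_{\bi}\to u_j))\land(\lnot v_j\to\Box_{\bi}(s_{\bi}\to\lnot u_j))\bigr],\\
\theta_n&:=(\lnot e_0\to\lambda_n)\land\bigvee_{i=1,2}\bigl[s_i\land\Diamond_{\bi}s_{\bi}\land\mathit{copy}_i\land(\mathit{first}_i\to\Box_{\bi}(s_{\bi}\to\lnot e_0))\bigr].
\end{align*}
The formula $\theta_n$ has depth one and length $O(n)$. It is true at $x$ iff:
\begin{enumerate}
\item[(i)] $v(x)<u(x)$ unless $x$ has index $0$, and $u(y)=v(x)$ for all children $y$ of $x$;
\item[(ii)] $x$ has a child;
\item[(iii)] if no sibling of $x$ has a smaller index than $x$, then no child of $x$ has index $0$.
\end{enumerate}

Suppose that $\theta_n$ is true everywhere in an S5 model. Choose any $x_0$, and let $x_{m+1}$ be a child of $x_m$ of least index, which exists by (ii). The siblings of $x_{m+1}$ are the children of $x_m$. So for $m\ge1$, condition (iii) applies to $x_m$, and $x_{m+1}$ has nonzero index. By (i), $v(x_{m+1})<u(x_{m+1})=v(x_m)$ for all $m\ge1$, which is impossible. Thus $\theta_n$ is commonly unknowable.

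We next construct a long $\theta_n$-conversation. Let $T:=2^{2^n-1}$ and $I:=\{0,\ldots,T-1\}$. A \emph{block} is a subset of $I$ of the form $\{j2^\rho,\ldots,(j+1)2^\rho-1\}$, and $\rho<2^n$ is its \emph{rank}. The states are the tuples $x=(i,J,c,J')$ with $i\in\{1,2\}$ and $J$ a block, of the following three kinds. Each has a \emph{last time} $d(x)$.
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l@{\qquad}l}
$c$ & present when & $J'$ & $d(x)$\\\hline
$0$ & $\min J>0$ & $I$ & $\min J-1$\\
$1$ & $|J|>1$ & lower half of $J$ & $\max J'$\\
$2$ & $|J|>1$ & upper half of $J$ & $\max J'$
\end{tabular}
\end{center}
The state $x$ satisfies $s_i$ and has index $c$. The numbers $u(x)$ and $v(x)$ are the ranks of $J$ and $J'$. Give $x$ the $i$-label $J$ and the $\bi$-label $J'$, and for $j=1,2$ let $R_j$ relate states with the same $j$-label. The siblings of $x$ are then the states $(i,J,\cdot,\cdot)$, and its children are the states $(\bi,J',\cdot,\cdot)$. For $t<T$, let $M_t$ be the submodel on the states with $d\ge t$. Each $M_t$ contains the states with $J=I$ and $c=2$.

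Let $x=(i,J,c,J')$ and $d(x)>t$. We check that $M_t,x\models\theta_n$. Condition (i) is immediate. For (ii), note that $d(x)\le\max J'$. If $|J'|>1$, the child of index $2$ has last time $\max J'>t$. If $|J'|=1$, then $c\neq0$ and $J'=\{d(x)\}$, so there is a child of index $0$ with last time $d(x)-1\ge t$.

For (iii), suppose that no sibling of smaller index lies in $M_t$. We claim that $\min J'\le t$. This is trivial if $\min J'=0$, which includes the case $c=0$. Otherwise $x$ has a sibling of index $c-1$ whose last time is $\min J'-1$, and this sibling is not in $M_t$, so $\min J'-1<t$. The claim follows. A child of index $0$, if there is one, also has last time $\min J'-1<t$, so it is not in $M_t$.

Thus $(M_t)_{t\le T-1}$ is a $\theta_n$-conversation of length $T-1$. By Lemma~\ref{simulation}, some state survives $T-1$ successive announcements of $\theta_n\land\mu$. This formula has depth one and length $O(n)$, and it is commonly unknowable because $\theta_n$ is.

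(2) The set $P_\infty$ can be computed in time polynomial in $N$. With Theorems~\ref{main} and~\ref{fragment}, this gives the upper bounds. For hardness, we use the following result~\cite{chen1994}: it is EXPTIME-complete to decide whether a single-agent formula $\psi$ is true at every state of some K model.

Let $s$ be a new letter. Obtain $\psi^*$ from $\psi$ by recursively replacing $\Box\alpha$ with $\Box_1(\lnot s\to\Box_2(s\to\alpha^*))$, and put $\psi':=\Diamond_1s\land(s\to\psi^*)$. Suppose that $\psi'$ is true everywhere in an S5 model. Its $s$-states form a nonempty set, and $\psi$ is true at all of them under the relation ``$xR_1zR_2y$ for some $\lnot s$-state $z$.'' Conversely, suppose that $\psi$ is true everywhere in $(W,R,V)$. Take as states the disjoint union of $W$ and $R$, with $s$ true exactly on $W$ and the letters of $\psi$ interpreted by $V$. Let each $R_1$-class consist of some $w\in W$ and its outgoing edges, and each $R_2$-class of some $w\in W$ and its incoming edges. Then $\psi'$ is true everywhere.

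Finally, introduce a new letter $p_\beta$ for each boxed subformula $\beta$ of $\psi'$. Let $\alpha^\flat$ be the result of replacing the outermost boxed subformulas of $\alpha$ with their letters. Let $\psi''$ be the conjunction of $(\psi')^\flat$ and all the formulas $p_{\Box_i\alpha}\leftrightarrow\Box_i\alpha^\flat$. It has depth one, and it is true everywhere in some S5 model iff $\psi'$ is. Its negation normal form is a $\forall\exists$-formula computable in polynomial time. By Theorem~\ref{fragment}, this formula is strongly unknowable iff it is eventually self-refuting iff no K model satisfies $\psi$ everywhere. Since EXPTIME is closed under complement, hardness follows.\qed
\end{proof}

\section{Conclusion and future directions}
We characterized, by a static and decidable condition, the formulas of the basic multi-agent language that can be truthfully announced only finitely often when other announcements may intervene. The characterization holds in nine classes of frames. For $\forall\exists$-formulas it reduces to common unknowability and to eventual self-refutation, and the single-agent S5 equivalence is a special case of this. In S5 with at least two agents, the worst-case number of announcements is doubly exponential.

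Outside the $\forall\exists$ fragment, we have not characterized eventual self-refutation of a formula announced on its own. In two-agent S5 it lies strictly between strong and common unknowability. Two further questions remain. The first is whether condition (8) of Theorem~\ref{main}, with $\chi$ arbitrary, is equivalent to the others in K, K4, and K45 as well. The second is whether the theorem has an analogue for announced formulas that themselves contain common knowledge.

\begin{thebibliography}{9}
\bibitem{andreka1998}
Andr\'eka, H., N\'emeti, I., van Benthem, J.: Modal languages and bounded fragments of predicate logic. Journal of Philosophical Logic \textbf{27}, 217--274 (1998)

\bibitem{blackburn2001}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{chen1994}
Chen, C.-C., Lin, I.-P.: The complexity of propositional modal theories and the complexity of consistency of propositional modal theories. In: Logical Foundations of Computer Science. LNCS, vol.~813. Springer (1994)

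\bibitem{hodges1993}
Hodges, W.: Model Theory. Cambridge University Press (1993)

\bibitem{holliday2010}
Holliday, W.H., Icard, T.F.: Moorean phenomena in epistemic logic. In: Advances in Modal Logic, vol.~8, pp. 178--199. College Publications (2010)

\bibitem{pratt1979}
Pratt, V.R.: Models of program logics. In: 20th Annual Symposium on Foundations of Computer Science, pp. 115--122. IEEE (1979)

\bibitem{yamada-sources}
Yamada, E.: The sources of unknowability and self-refutation in epistemic and dynamic epistemic logic. arXiv:2609.21317 (2026)

\bibitem{yamada-eventual}
Yamada, E.: Eventual and strong eventual notions in public announcements. arXiv:2609.24006 (2026)

\bibitem{yamada-operators}
Yamada, E.: Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization. arXiv:2611.11911 (2026)
\end{thebibliography}

\end{document}
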